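# The Exact Price of Asynchrony in Federated Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples $M$ asynchronous agents need to identify a near-best arm when they may contact the server only $C$ times in total. Let $T^*\log(1/\delta)$ be the centralized optimum. For every Gaussian multi-armed or linear bandit, as $\delta\to0$, the best sample complexity that can be guaranteed with probability tending to one is asymptotically
$$\Big(1+\frac{M-1}{C}\Big)\,T^*\log\frac1\delta .$$
The lower bound allows randomization and messages of any size, and its activation order is fixed in advance. The matching algorithm never downloads. If a small constant probability of overrun is tolerated and $M$ is large, random upload times help: staying within a factor $\rho\ge2$ of the optimum takes $(\log\frac{\rho}{\rho-1}+o(1))M$ messages. For $\rho<2$ we locate this number within $0.053M$. The loss comes from not knowing the round index, since a server that sees it attains the centralized optimum with $M$ messages.

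## 1 INTRODUCTION

In pure exploration with fixed confidence, a learner samples arms until it can name a near-best one with error probability at most $\delta$. The centralized cost is known exactly to first order. It is $T^*\log(1/\delta)$, where $T^*$ is the characteristic time of the instance [Garivier and Kaufmann, 2016]. In the federated version, $M$ agents draw the samples and a server makes the decision, so messages become a second resource.

Wang et al. [2024] introduced the asynchronous form of this problem. Agents become active in an arbitrary order, only the active agent can contact the server, and nobody knows how many rounds have passed. Their algorithms use $\tilde O(MK)$ messages for $K$-armed bandits and $\tilde O(\max(M^2d,MK))$ for $d$-dimensional linear bandits. They observe that samples still held by agents at termination are wasted, and they tune their triggers to limit this waste. They give no lower bound on the waste or on the number of messages.

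We compute the unavoidable waste, including its constant. The table shows how many messages are needed to stop within $\rho\,T^*\log(1/\delta)$ samples, to first order as $\delta\to0$.

| Requirement | Messages | Result |
|---|---|---|
| Overrun probability tends to $0$, any $M$ | exactly $\lceil (M-1)/(\rho-1)\rceil$ | Theorem 1 |
| Small constant overrun probability, large $M$, $\rho\ge2$ | $(\log\frac{\rho}{\rho-1}+o(1))M$ | Theorem 2 |
| The same, $1<\rho<2$ | $(\frac1{2(\rho-1)}+\log2-\frac12)M$, within $0.053M$ | Theorem 2 |
| Bounds in expectation, large $M$ | $(\frac1{2(\rho-1)}+O(1))M$ | Theorem 3 |
| Server sees the round index, $\rho=1$ | $M$ suffice | Theorem 4 |

None of these numbers depends on $K$, $d$ or the gaps. The lower bounds hold for each instance separately.

## 2 RELATED WORK

**Pure exploration** Garivier and Kaufmann [2016] identified $T^*$ and attained it by tracking an estimated optimal allocation. Degenne et al. [2020] treated linear bandits. Degenne and Koolen [2019] and Jourdan and Degenne [2022] treated multiple correct answers. Jin et al. [2024] attain $T^*$ with three batches in expectation, and Tuynman and Degenne [2025] prove batch lower bounds. Our sampling and stopping rules are assembled from these ideas. What is new is the choice of upload times and the proof that they are optimal.

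**Distributed/federated pure exploration** Hillel et al. [2013] and Tao et al. [2019] bound the number of synchronous rounds. Chen et al. [2022] do so for a subclass of algorithms with heterogeneous clients. The closest message lower bound we know is that of Karpov and Zhang [2023]: speedup $\beta$ needs $\Omega(\beta)$ communication. For regret, Li and Wang [2022] and He et al. [2022] studied asynchronous agents, and the latter give a message lower bound nearly linear in $M$. These message bounds do not determine constants, and they do not exclude attaining $T^*$ with $O(M)$ messages.

**Distributed monitoring and lost work** Equal local quotas are standard for monitoring a distributed count [Keralapura et al., 2006]. Work lost since the last report is the subject of checkpointing [Young, 1974] and adversarial cycle stealing [Bhatt et al., 1997]. Randomizing a threshold against an oblivious adversary is familiar from ski rental [Karlin et al., 1994]. Chandy and Misra [1986] showed that asynchronous processes learn only through messages, and Lemma 2 below is a statistical version of that principle. With a clock, silence carries information [Lamport, 1984; Rago et al., 1996], which Theorem 4 uses.

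## 3 PRELIMINARIES

Logarithms are natural, $L=\log(1/\delta)$, and $\|\mathbf u\|_V^2=\mathbf u^\top V\mathbf u$. Unless stated otherwise, asymptotic notation refers to $\delta\to0$ with the instance and $M$ fixed. It is uniform over activation orders.

### 3.1 Federated Bandits

There are $M\ge2$ agents and $K\ge2$ distinct arms $\mathbf x_1,\dots,\mathbf x_K$ that span $\mathbb R^d$ and have norm at most $1$. An instance is a vector $\theta\in\mathbb R^d$ with a unique best arm $k^*$. Multi-armed bandits are the case $\mathbf x_k=\mathbf e_k$.

The $r$-th pull of arm $k$ by agent $m$ returns $\mathbf x_k^\top\theta+\eta_{m,k,r}$, where the $\eta_{m,k,r}$ are independent standard normals. We call this array of rewards the *table*. Other known noise levels follow by rescaling.

### 3.2 Learning Objective

Fix $\epsilon\ge0$ and write $\mathbf y(i,j)=\mathbf x_i-\mathbf x_j$. Arm $i$ is a wrong answer on the open set
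$$\mathrm{Alt}_i=\{\lambda:\ \mathbf y(i,j)^\top\lambda<-\epsilon\text{ for some }j\}.$$
For $w\in\mathbb R_+^K$ let $V(w)=\sum_kw_k\mathbf x_k\mathbf x_k^\top$, and define
$$G_i(\theta,w)=\inf_{\lambda\in\mathrm{Alt}_i}\tfrac12\|\theta-\lambda\|^2_{V(w)},\qquad g_i(\theta)=\max_{\sum_kw_k=1}\sqrt{G_i(\theta,w)}. \tag{1}$$
With $g=\max_ig_i$, the characteristic time is $T^*=g(\theta)^{-2}\in(0,\infty)$.

As an infimum of nonnegative linear forms in $w$, the function $G_i$ is nondecreasing, homogeneous, superadditive and upper semicontinuous in $w$. Minimizing over each half-space gives
$$G_i(\theta,w)=\min_{j\ne i}\frac{(\mathbf y(i,j)^\top\theta+\epsilon)_+^2}{2\|\mathbf y(i,j)\|^2_{V(w)^{-1}}}, \tag{2}$$
where $\|\mathbf y\|^{-2}_{V^{-1}}$ means $\inf\{\|\mathbf u\|_V^2:\mathbf y^\top\mathbf u=1\}$ if $V$ is singular. When $\sum_kw_k=1$ we have $V(w)\preceq I$. Hence $\sqrt{G_i(\cdot,w)}$, $g_i$ and $g$ are $1$-Lipschitz.

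### 3.3 Communication Model and Asynchronous Environment

**Asynchronous environment** A *schedule* $\pi=(m_1,m_2,\dots)$ is a sequence of agents, fixed in advance and unknown to the algorithm. In round $t$, agent $m_t$ pulls one arm.

**Communication model** After its pull, the active agent may open an *exchange*: an arbitrary upload followed by an arbitrary download. During an exchange the server may stop and output an arm. We write $\tau$ for the stopping round and $\mathcal C$ for the total number of exchanges.

An agent acts on its own pulls, rewards and downloads. The server acts on the ordered list of exchanges, including their senders. All parties may use a random seed, which may be shared. Nobody observes $t$. An algorithm is *$\delta$-correct* if, for every instance and schedule, it outputs a wrong arm with probability at most $\delta$.

This is the model of Wang et al. [2024] with Gaussian noise, without their $K$ shared initial pulls and their norm bound on $\theta$. Under a norm bound, our lower bounds hold with $\mathrm{Alt}_i$ restricted accordingly in (1). They charge uploads and downloads separately. Our lower bounds make downloads free and our algorithms use none, so the results also hold for their cost.

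A pull is *delivered* once its agent opens an exchange in that round or later. An agent's undelivered pulls form its *backlog*. After round $t$, let $D_t$ be the number of delivered pulls and $W_t=t-D_t$ the total backlog.

## 4 THE EXACT SAMPLE–COMMUNICATION TRADEOFF

**Quota algorithm** Let $n_0=\lceil L^{2/3}\rceil$ and let $C$ be the message budget. Ties are broken by a fixed rule. Each agent $m$ proceeds as follows.

1. *Pilot.* Pull each arm $n_0$ times and compute the least-squares estimate $\hat\theta_m$.
2. *Plan.* Let $i_m$ be the smallest $i$ with $g_i(\hat\theta_m)\ge g(\hat\theta_m)-L^{-1/4}$. Let $w_m$ attain the maximum defining $g_{i_m}(\hat\theta_m)$. Set $N_m=L/g(\hat\theta_m)^2+2L^{0.7}$.
3. *Track.* At the $s$-th pull after the pilot, choose an arm $k$ maximizing $sw_{m,k}$ minus the number of earlier post-pilot pulls of $k$.
4. *Upload.* Send all per-arm counts and reward sums whenever the agent's total pull count is a multiple of $\lceil N_m/C\rceil$. Uploads due during the pilot are postponed to its end.
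5. *Fallback.* After $\lceil L^2\rceil$ post-pilot pulls, cycle through the arms and upload after every pull.

The server pools its data into a count vector $v$, with total $|v|$, and a least-squares estimate $\hat\theta$. It stops and outputs $i$ as soon as all $v_k\ge1$ and
$$G_i(\hat\theta,v)>\beta(|v|),\qquad \beta(n)=L+2\log K+(MK+2)\log(n+1). \tag{3}$$

**Design of communication event** Each agent estimates on its own how many samples the server needs, and reports in portions of $1/C$ of that amount. Any $C$ portions suffice, whoever sends them. When the last one arrives, each of the other $M-1$ agents holds less than one portion. The margin in step 2 makes all agents work toward the same answer.

**Theorem 1.** *Fix an instance and $M\ge2$. The following hold for all sufficiently small $\delta$ and all integers $1\le C\le L^{1/4}$.*

*(a) Quota is $\delta$-correct. Under every schedule, with probability at least $1-L^{-\omega(1)}$,*
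$$\mathcal C\le C\quad\text{and}\quad\tau\le\Big(1+\frac{M-1}{C}\Big)T^*L+O(L^{0.7}).$$
*Both bounds also hold in expectation, up to an additive $o(1)$.*

*(b) For every $\delta$-correct algorithm and every $\gamma\in[L^{-1/3},1/2]$, there is a schedule under which, with probability at least $(\gamma/(5C))^{M-1}$,*
$$\mathcal C>C\quad\text{or}\quad\tau\ge\Big(1+(1-\gamma)\frac{M-1}{C}\Big)\lfloor T^*L-L^{2/3}\rfloor .$$

*In particular, for fixed $C$, the infimum of the ratios $\rho$ for which $\delta$-correct algorithms can achieve $\sup_\pi\mathbb P(\mathcal C>C\text{ or }\tau>\rho T^*L)\to0$ is $1+(M-1)/C$.*

**Proof sketch of Theorem 1** For (a), superadditivity of $G_i$ shows that any collection of slightly more than $T^*L$ delivered pulls satisfies (3). For (b), we first show that about $T^*L$ pulls must be delivered, and not merely made. The reason is that the server's view also arises under a shorter schedule in which the undelivered pulls never happen. We then take $M-1$ agents offline, each when its backlog is almost $T^*L/C$. A random fixed schedule guesses these moments with the stated probability. Appendix B has the full proof.

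**Remark 1.** Relative to $M$ agents that each solve the problem alone, the best speedup with $C$ messages is exactly $MC/(M+C-1)$. Thus $M-1$ uploads give twice the centralized sample complexity, for any $K$ and $d$. Wang et al. [2024, Remark 1] attribute their factor $K$ to asynchrony. At high confidence that factor is unnecessary, and so is the factor $M^2d$ in the linear case.

**Remark 2.** For a fixed instance, their algorithms use $O(\log L)$ messages, which is within the range of Theorem 1. With $\gamma=L^{-1/3}$, the probability in (b) is at least $L^{-M}\gg\delta$. So any guarantee that holds with probability $1-\delta$ and uses that many messages must exceed $T^*L$ by $\Omega(L/\log L)$.

Our upper bounds do not replace theirs in every respect. They are asymptotic in $\delta$, their overrun probability is larger than $\delta$, and agents switch arms between uploads.

## 5 RANDOMIZED UPLOADS FOR MANY AGENTS

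The bad event in Theorem 1(b) has probability exponentially small in $M$. We now ask what can be gained by tolerating it.

Fix an instance and $\rho>1$. Call $c\ge0$ *attainable* if, for every $p>0$ and all large $M$, there are $\delta$-correct algorithms with
$$\limsup_{\delta\to0}\ \sup_\pi\ \mathbb P\big(\mathcal C>(c+p)M\ \text{ or }\ \tau>(\rho+p)T^*L\big)\le p. \tag{4}$$
Let $c^*(\rho)$ be the infimum of the attainable $c$.

The answer involves the renewal function of the uniform distribution,
$$U(z)=0\quad(z<0),\qquad U(z)=1+\int_{z-1}^zU(y)\,dy\quad(z\ge0). \tag{5}$$
This is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $z$. It equals $e^z$ on $[0,1]$.

**Stagger algorithm** Change only the upload times in step 4. Agent $m$ sets $b_m=(\rho-1)N_m/M$ and draws $\xi_m$ uniformly from $(0,1)$, independently of everything else. It uploads when its pull count reaches
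$$\lceil b_mU(\xi_m+j)\rceil,\qquad j=0,1,2,\dots$$

**Design of communication event** By (5), once an agent has made $b_m$ pulls, its expected backlog equals $b_m$ at every later count, up to rounding. A fixed schedule therefore gains nothing from choosing when to take it offline.

**Theorem 2.** *For every instance and every $\rho>1$,*
$$U^{-1}\Big(\frac\rho{\rho-1}\Big)\le c^*(\rho)\le c_+(\rho):=\begin{cases}\log\frac{\rho}{\rho-1},&\rho\ge2,\\[2pt] \frac1{2(\rho-1)}+\log2-\frac12,&1<\rho<2,\end{cases}$$
*and Stagger attains $c_+(\rho)$. The two bounds coincide for $\rho\ge2$ and differ by less than $0.053$ for all $\rho$.*

**Proof sketch of Theorem 2** The upper bound follows from concentration of the independent backlogs. For the lower bound, run the agents in round robin. All but one of them could go offline at any moment, so the total backlog must always stay below about $(\rho-1)T^*L$. This bounds each exchange time by that allowance plus the average of the previous $M$ exchange times, which is a discrete form of (5). Appendix C has the full proof.

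**Theorem 3.** *Fix an instance, $M$ and $C$. If a $\delta$-correct algorithm has $\mathbb E\,\mathcal C\le C$ under every schedule, then*
$$\sup_\pi\mathbb E\,\tau\ge\Big(1+\frac{M-1}{2(C+M)}-o(1)\Big)T^*L.$$
*Conversely, as $\delta\to0$ and then $M\to\infty$, Stagger has $\sup_\pi\mathbb E\,\tau\le(\rho+o(1))T^*L$ and $\sup_\pi\mathbb E\,\mathcal C\le(c_+(\rho)+o(1))M$.*

**Remark 3.** Three synchronous batches suffice for asymptotic optimality in expectation [Jin et al., 2024]. By Theorem 3, no bounded number of asynchronous exchanges suffices, even for two agents and two arms.

## 6 A SERVER THAT KNOWS THE ROUND INDEX

Suppose the server observes $t$ and may stop in any round. It still does not see which agent is active, and it cannot contact anyone.

**Clock algorithm** Replace step 4 as follows. Agent $m$ uploads once, at the end of its pilot. From then on it stays silent as long as its empirical mean of every arm $k$ is within $L^{-0.32}$ of $\mathbf x_k^\top\hat\theta_m$. From the first violation on, it uploads after every pull.

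A *scenario* at round $t$ consists of pull counts $s_1,\dots,s_M$ summing to $t$, together with per-arm empirical means for the agents that have reported. It must be consistent with all messages and silences so far. A reporting agent's per-arm counts are determined by $s_m$ and $\hat\theta_m$. In addition to its usual rule, the server outputs $i$ if the pooled data of the reporting agents satisfy (3) for $i$ in every scenario.

**Theorem 4.** *Clock is $\delta$-correct. Under every schedule, with probability at least $1-L^{-\omega(1)}$, it has $\mathcal C\le M$ and $\tau\le\lceil T^*L+L^{0.7}\rceil$.*

**Remark 4.** With $M$ messages, hiding $t$ from the server therefore costs exactly a factor $2-1/M$. Without $t$, even $L^{1/4}$ messages cannot give the guarantee of Theorem 4, by Theorem 1(b).

## 7 CONCLUSION

In the model of Wang et al. [2024], a budget of $C$ messages multiplies the high-confidence sample complexity by exactly $1+(M-1)/C$. Tolerating a small probability of overrun saves up to half of the messages, and a clock at the server removes the loss. The exact value of $c^*(\rho)$ for $\rho<2$ remains open, as does the exact tradeoff in expectation.

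## A NOTATIONS

Throughout the appendices, $L$ is sufficiently large.

| Symbol | Meaning |
|---|---|
| $N^-$ | $\lfloor T^*L-L^{2/3}\rfloor$ |
| $N^+$ | $T^*L+L^{0.7}$ |
| $i^*$ | Smallest index maximizing $g_i(\theta)$ |
| $S_{m,k}(n)$ | Noise sum $\sum_{r\le n}\eta_{m,k,r}$ |
| $\mathcal E$ | Event that $\lvert S_{m,k}(n)\rvert\le\sqrt n\log L$ for all $m$, $k$ and $n\le L^2$ |

A union bound gives $\mathbb P(\mathcal E^c)\le2MKL^2e^{-(\log L)^2/2}=L^{-\omega(1)}$.

## B PROOF OF THEOREM 1

### B.1 Upper Bound

Our agents never download, so each agent's sequence of pulls is a function of its own rewards. The server holds a prefix of each sequence.

**Lemma 1.** *For any choice of upload times in step 4:*

*(i) With probability at least $1-\delta$, no collection of prefixes satisfies (3) for a wrong arm.*

*(ii) On $\mathcal E$, we have $N^+\le N_m\le N^++2L^{0.7}$ for all $m$. Moreover, every collection of prefixes with total length in $[N^+,L^2]$ satisfies (3) for $i^*$.*

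*(iii) $\mathbb E[\tau\mathbf 1_{\mathcal E^c}]=o(1)$.*

**Proof of Theorem 1(a).** Correctness is Lemma 1(i). Work on $\mathcal E$ and let $q=\max_m\lceil N_m/C\rceil$. No upload is postponed, because $N^+/C\ge T^*L^{3/4}>Kn_0$.

If the agents' pull counts $s_m$ sum to $(C+M-1)q$, the number of uploads due is at least $\sum_m\lfloor s_m/q\rfloor>C-1$. Any $C$ uploads deliver at least $N^+$ pulls, and $(C+M-1)q\le L^2$. By Lemma 1(ii), the server stops no later than the $C$-th upload. Hence
$$\tau\le(C+M-1)q=\Big(1+\frac{M-1}C\Big)T^*L+O(L^{0.7}).$$
The bounds in expectation follow from Lemma 1(iii) and $\mathcal C\le\tau$. ∎

**Proof of Lemma 1.** (i) Fix an array of counts $(n_{m,k})$ with total $n$ that includes every arm. Compute $v$ and $\hat\theta$ from the corresponding table entries. If (3) holds for a wrong arm $i$, then by (2) some $j$ has
$$\frac{\mathbf y(i,j)^\top(\hat\theta-\theta)}{\|\mathbf y(i,j)\|_{V(v)^{-1}}}>\sqrt{2\beta(n)}.$$
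The left side is standard normal. A union bound over arrays and pairs gives probability at most $\sum_{n\ge1}K^2(n+1)^{MK}e^{-\beta(n)}\le\delta$.

(ii) On $\mathcal E$ we have $\|\hat\theta_m-\theta\|\le\kappa=O(L^{-1/3}\log L)$. Since $g$ is Lipschitz and $L\kappa=o(L^{0.7})$, the bounds on $N_m$ follow.

The index $i^*$ passes the test in step 2 because $2\kappa\le L^{-1/4}$. Each smaller index fails it, because $g(\theta)-g_i(\theta)$ is a positive constant. So $i_m=i^*$, and $\sqrt{G_{i^*}(\theta,w_m)}\ge g(\theta)-2\kappa$.

The quantities maximized in step 3 sum to $1$ over $k$, so the chosen arm has a positive one. After $s$ post-pilot pulls, each arm's post-pilot count is therefore at most $sw_{m,k}+1$. As the counts sum to $s$, each is at least $sw_{m,k}-K$. Since $n_0\ge K$, a prefix of length $s_m$ has count vector at least $(s_m-Kn_0)_+w_m$.

If $N^+\le\sum_ms_m\le L^2$, monotonicity and superadditivity now give
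$$\sqrt{G_{i^*}(\theta,v)}\ge\sqrt{N^+-MKn_0}\,\big(g(\theta)-2\kappa\big)=\sqrt L+\Omega(L^{0.2}). \tag{6}$$
This remains true if agents still in their pilot are left out of $v$. Some agent has finished its pilot, so all $v_k\ge1$.

Next, $\|\hat\theta-\theta\|_{V(v)}$ is the norm of the projection of the noise vector onto the column space of the design matrix. That space consists of vectors that are constant on each block $(m,k)$. Hence
$$\|\hat\theta-\theta\|^2_{V(v)}\le\sum_{m,k:\,n_{m,k}>0}\frac{S_{m,k}(n_{m,k})^2}{n_{m,k}}, \tag{7}$$
which is at most $MK\log^2L$ on $\mathcal E$. By (1) and the triangle inequality,
$$\sqrt{G_i(\hat\theta,v)}\ge\sqrt{G_i(\theta,v)}-\|\hat\theta-\theta\|_{V(v)}. \tag{8}$$
Since $\sqrt{\beta(n)}=\sqrt L+o(1)$ for $n\le L^2$, inequalities (6)–(8) imply (3).

(iii) Let $t\ge L^3$ and suppose $\tau>t$. Some agent has made at least $t/M$ pulls, almost all in fallback. At its latest upload, the server held at least $t/(2MK)$ pulls of every arm. At that moment $G_{k^*}(\theta,v)\ge c_1t$ for a constant $c_1>0$, while $\beta(|v|)\le c_1t/4$.

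The server did not stop, so (8) gives $\|\hat\theta-\theta\|^2_{V(v)}\ge c_1t/4$. For each of the at most $(t+1)^{MK}$ count arrays, the left side is $\chi^2_d$. Thus $\mathbb P(\tau>t)\le e^{-c_2t}$ for a constant $c_2>0$, and
$$\mathbb E[\tau\mathbf 1_{\mathcal E^c}]\le\lceil L^3\rceil\,\mathbb P(\mathcal E^c)+\sum_{t\ge L^3}e^{-c_2t}=o(1).\qquad∎$$

### B.2 Lower Bound

**Lemma 2 (the samples must be delivered).** *For every $\delta$-correct algorithm and every schedule,*
$$\mathbb P_\theta\big(\tau<\infty,\ \mathcal C\le L^{1/4},\ D_\tau<N^-\big)\le e^{-\Omega(L^{1/3})},$$
*uniformly over algorithms and schedules.*

**Proof of Theorem 1(b).** Set $q=\lceil N^-/C\rceil-1$ and $h=\lfloor\gamma N^-/C\rfloor$. Then $Cq<N^-$, $1\le h\le q$, and $h/(3N^-)\ge\gamma/(4C)$.

*An auxiliary run.* Fix the table and the seed. Activate agent $1$ until it ends a round with backlog $q$, and call its session *completed* at that point. Do the same with agents $2,\dots,M-1$ in turn, and then activate agent $M$ forever. Halt this run if the server stops or a $(C+1)$-th exchange occurs.

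Let $\ell_m$ be the number of rounds given to agent $m<M$. Each exchange of such an agent delivers at most $q$ pulls, so $\ell_m\le(C+1)q<2N^-$.

*A fixed schedule.* Draw $\ell'_1,\dots,\ell'_{M-1}$ independently and uniformly from $\{0,\dots,3N^--1\}$, independently of the table and seed. Activate each agent $m<M$ in turn for $\ell'_m$ rounds, and then agent $M$ forever. Call the draw a *hit* if, for every $m<M$:

- $\ell'_m\in(\ell_m-h,\ell_m]$ when session $m$ was completed, and
- $\ell'_m\in[\ell_m,\ell_m+h)$ otherwise.

For every table and seed, a hit has probability $(h/(3N^-))^{M-1}\ge(\gamma/(4C))^{M-1}$. On a hit, the run under the drawn schedule has the same exchanges as the auxiliary run until the latter halts, since only undelivered pulls have been removed.

*Consequences of a hit.* Suppose that a hit occurs and the run has $\tau<\infty$, $\mathcal C\le C$ and $D_\tau\ge N^-$. The server did not stop during the first $M-1$ sessions, because $C$ exchanges there deliver at most $Cq<N^-$ pulls. So all these sessions were completed. Each left a backlog of at least $q-h+1\ge(1-\gamma)N^-/C$. Therefore
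$$\tau=D_\tau+W_\tau\ge\Big(1+(1-\gamma)\frac{M-1}C\Big)N^-.$$

A hit thus implies the event in Theorem 1(b) or the event in Lemma 2. Averaging over the draw, some fixed schedule gives the former probability at least
$$\Big(\frac\gamma{4C}\Big)^{M-1}-e^{-\Omega(L^{1/3})}\ge\Big(\frac\gamma{5C}\Big)^{M-1}.$$
The last assertion of Theorem 1 follows from (a), and from (b) with a small constant $\gamma$. ∎

**Proof of Lemma 2.** The *record* $R$ of a terminating run consists of:

- the list $(a_1,\ell_1),\dots,(a_J,\ell_J)$, where agent $a_j$ opens the $j$-th exchange and delivers $\ell_j$ new pulls;
- the vector $v$ of delivered pulls per arm;
- the output $i$.

The number of records with $J\le L^{1/4}$ and $|v|<N^-$ is at most
$$K(N^-)^K(MN^-+1)^{L^{1/4}}=e^{O(L^{1/4}\log L)}.$$
It suffices to show that each such record has probability $e^{-\Omega(L^{1/3})}$.

Let $\pi_R$ be a schedule that begins with $\ell_1$ activations of $a_1$, then $\ell_2$ activations of $a_2$, and so on. Let $E_R$ be the event that the run under $\pi_R$ has record $R$.

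For a fixed table and seed, if the run under any schedule has record $R$, then $E_R$ holds. To see this, use induction on $j$. After $j$ exchanges, the two runs agree on the server's history and on each agent's history up to its latest exchange. Agent $a_{j+1}$ does not see $t$, so it makes the same $\ell_{j+1}$ pulls and then opens the same exchange.

It remains to bound $\mathbb P_\theta(E_R)$. Put $a=N^-/T^*+1<L$. Since $G_i(\theta,v)\le|v|/T^*$, some $\lambda\in\mathrm{Alt}_i$ has $\frac12\|\theta-\lambda\|^2_{V(v)}<a$. After a small perturbation, $\lambda$ has a unique best arm. Correctness under $\pi_R$ gives $\mathbb P_\lambda(E_R)\le e^{-L}$.

The event $E_R$ is determined by the seed and the first $|v|$ rounds under $\pi_R$. Let $k_t$ be the arm and $\eta_t$ the noise under $\theta$ in round $t$, and put $h_t=\mathbf x_{k_t}^\top(\theta-\lambda)$. The log-likelihood ratio of $\theta$ to $\lambda$ on these rounds is $A+Z$, where
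$$A=\tfrac12\sum_th_t^2,\qquad Z=\sum_th_t\eta_t.$$
On $E_R$ every pull is delivered, so $A\le a$.

For every $u$ we have $\mathbb E_\theta e^{uZ-u^2A}=1$. Markov's inequality gives $\mathbb P_\theta(Z>z,\,A\le a)\le e^{-z^2/(4a)}$ for $z>0$. Splitting $E_R$ according to whether $Z>z$, with $z=2\sqrt{aL}-2a$, yields
$$\mathbb P_\theta(E_R)\le e^{-z^2/(4a)}+e^{a+z}\,\mathbb P_\lambda(E_R)\le2e^{-(\sqrt L-\sqrt a)^2}.$$
Finally, $L-a=\Omega(L^{2/3})$, so $(\sqrt L-\sqrt a)^2=\Omega(L^{1/3})$. ∎

## C PROOF OF THEOREM 2

Let $\bar U(z)=e^z$ on $[0,\log2]$ and $\bar U(z)=2z+2-2\log2$ beyond. This function is convex with slope at least $1$, and $\bar U(c_+(\rho))=\rho/(\rho-1)$.

By Lemma 3 in Appendix F, $\bar U\le U$, with equality on $[0,\log2]$. So the two bounds in the theorem coincide for $\rho\ge2$. For $\rho<2$, the same lemma bounds their difference by
$$\tfrac12\big((e-2)-(2-2\log2)\big)<0.053.$$

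### C.1 Upper Bound

Correctness is Lemma 1(i). Fix a schedule and condition on a table in $\mathcal E$. Put $b=(\rho-1)N^+/M$, so that $Kn_0<b\le b_m\le(1+o(1))b$. For the analysis, let the agents continue after the server stops.

Suppose agent $m$ has made $s_m$ pulls, and define $z_m\ge0$ by $b_mU(z_m)=\max(s_m,b_m)$. Its number of uploads is
$$J_m=\#\{j\ge0:\xi_m+j\le z_m\}.$$
This variable has mean $z_m$ and lies in $\{\lfloor z_m\rfloor,\lceil z_m\rceil\}$.

The agent has delivered at least $Y_m=b_mU(\xi_m+J_m-1)$ pulls. The argument $\xi_m+J_m-1$ is uniform on $(z_m-1,z_m]$, so (5) gives
$$\mathbb E\,Y_m=b_m(U(z_m)-1)=(s_m-b_m)_+.$$
By Lemma 3, $Y_m$ lies in an interval of length at most $3b_m$.

Set $\gamma=M^{-1/3}$, and let $t$ be the first round with $\sum_m(s_m-b_m)_+\ge(1+\gamma)N^+$. This round does not depend on the $\xi_m$, and
$$t\le(1+\gamma)N^++1+\sum_mb_m=(\rho+\gamma+o(1))T^*L.$$
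At round $t$, let $\bar z$ be the average of the $z_m$. Jensen's inequality gives
$$\bar U(\bar z)-1\le\frac1M\sum_m(U(z_m)-1)\le\frac{(1+\gamma)N^++1}{Mb}=\frac{1+\gamma+o(1)}{\rho-1}.$$
Hence $\bar z\le c_+(\rho)+(\gamma+o(1))/(\rho-1)$. By Hoeffding's inequality,
$$\mathbb P\Big(\sum_mY_m<N^+\Big)\le e^{-\gamma^2M/(5(\rho-1)^2)},\qquad\mathbb P\Big(\sum_mJ_m>(\bar z+\gamma)M\Big)\le e^{-2\gamma^2M}.$$
Outside these two events, Lemma 1(ii) gives $\tau\le t$ and $\mathcal C\le(\bar z+\gamma)M$. As $M\to\infty$, we have $\gamma\to0$ and $\gamma^2M\to\infty$. This proves (4) for $c=c_+(\rho)$.

### C.2 Lower Bound

Let $c$ be attainable, and take $p<1/4$ and $M$ large enough for (4). Put $T=(\rho+p)T^*L$, $Q=\lfloor1/(2p)\rfloor$ and $t_l=\lfloor lT/Q\rfloor$ for $0\le l\le Q$. For $1\le l\le Q$, let $\pi_l$ follow round robin for $t_l$ rounds and then activate only agent $1$.

Run all $Q$ schedules on the same table and seed. By (4) and Lemma 2, with probability at least $1/2-o(1)$, every run satisfies
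$$\tau\le T,\qquad\mathcal C\le(c+p)M,\qquad D_\tau\ge N^-.$$
Fix such an outcome. From now on, consider the run under $\pi_Q$, which follows round robin until it stops.

*The backlog is always small.* Suppose $l\ge1$ and $t_l<\tau$. The backlog of agents $2,\dots,M$ after round $t_l$ is never delivered under $\pi_l$, so it is at most $T-N^-$. The backlog of agent $1$ is at most $T/M+1$. Also, $W_0=0$ and $W_t$ grows by at most one per round. So for all $t<\tau$,
$$W_t\le B_0:=T-N^-+T/M+T/Q+2.$$

*A recursion for the exchange times.* Let $r_1<\dots<r_J=\tau$ be the rounds of the exchanges, and put $r_j=0$ for $j\le0$. An agent that exchanges in round $r$ has made at most $r/M+1$ pulls. Only each agent's latest exchange counts toward $D$, so
$$D_{r_j}\le M+\frac1M\sum_{i=j-M+1}^jr_i. \tag{9}$$
For $0\le j<J$ we have $r_{j+1}-1=D_{r_j}+W_{r_{j+1}-1}$. With $B=B_0+M+1$, this gives
$$r_{j+1}\le B+\frac1M\sum_{i=j-M+1}^jr_i.$$

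We claim that $r_i\le B\,U((i-1)/M)$ for all $i\le J$. This holds for $i\le0$. If it holds up to $j\ge0$, then monotonicity of $U$ and (5) give
$$\frac1M\sum_{i=j-M+1}^jr_i\le B\int_{j/M-1}^{j/M}U(y)\,dy=B\big(U(j/M)-1\big). \tag{10}$$
The recursion then gives the claim for $j+1$.

Applying (9) and (10) at $j=J$ yields $N^-\le M+B(U(c+p)-1)$. Divide by $T^*L$ and let $\delta\to0$:
$$1\le\Big(\rho+p-1+\frac{\rho+p}M+\frac{\rho+p}Q\Big)\big(U(c+p)-1\big).$$
Letting $M\to\infty$ and then $p\to0$ gives $U(c)\ge\rho/(\rho-1)$. ∎

## D PROOF OF THEOREM 3

**Lower bound** By Markov's inequality and Lemma 2, $\mathbb P(\tau<\infty,\,D_\tau<N^-)=o(1)$ uniformly over schedules. Let $S=\lfloor(N^--1)/M\rfloor$. Let $F$ be the event that the round-robin run has not stopped after $S$ full cycles. Since $MS<N^-$, we have $\mathbb P(F)=1-o(1)$.

On $F$, suppose agent $m$ opens $J_m$ exchanges in these cycles. Its backlogs after cycles $0,\dots,S$ form $J_m+1$ stretches of the form $0,1,2,\dots$. By Cauchy–Schwarz, their average is at least
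$$\frac{S+1}{2(J_m+1)}-\frac12.$$
We have $\mathbb E[\sum_mJ_m\mid F]\le C+o(1)$. By Jensen's inequality, the total backlog after a uniformly random number of cycles in $\{0,\dots,S\}$ has conditional mean at least $(1-o(1))N^-M/(2(C+M))$.

Now follow round robin for that random number of cycles, and then activate only one uniformly random agent. Let $A$ be the backlog of the other agents at the switch, and set $A=0$ outside $F$. Then
$$\mathbb E\,A\ge(1-o(1))\frac{(M-1)N^-}{2(C+M)}.$$
We always have $\tau\ge A$, and $\tau\ge N^-+A$ with probability $1-o(1)$. So $\mathbb E\,\tau\ge(1-o(1))N^-+\mathbb E\,A$ for the random schedule, and hence for some fixed schedule.

**Upper bound** Use the notation of Appendix C.1. On $\mathcal E$, agent $m$ has backlog at most $b_m(U(z_m)-U(z_m-1))\le3b_m$. So Lemma 1(ii) gives $\tau\le3\rho N^+$. Also $J_m\le z_m+1\le U(z_m)\le1+s_m/b$, so $\mathcal C\le M+\tau/b$.

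Thus, on $\mathcal E$, the ratios $\tau/N^+$ and $\mathcal C/M$ are bounded by constants depending only on $\rho$. The two exceptional events in Appendix C.1 therefore contribute $o(1)$ to their means as $M\to\infty$. Lemma 1(iii) handles $\mathcal E^c$. ∎

## E PROOF OF THEOREM 4

The true state of the agents is always one of the scenarios, and its pooled data form a collection of prefixes. So Lemma 1(i) gives correctness.

Work on $\mathcal E$ and let $t=\lceil N^+\rceil$. Up to round $t$, every post-pilot empirical mean is within $O(L^{-1/3}\log L)$ of $\mathbf x_k^\top\theta$, and so is $\mathbf x_k^\top\hat\theta_m$. No violation or fallback occurs, and each agent uploads at most once.

Consider any scenario at round $t$. Its counts sum to at least $N^+$, and the agents that have not reported are still in their pilots. So (6) holds for its count vector $v$.

Each empirical mean in the scenario is within $2L^{-0.32}$ of the true mean. Inequality (7) is deterministic, so it applies to the scenario's reward sums and gives
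$$\|\hat\theta-\theta\|_{V(v)}\le2L^{-0.32}\sqrt t=O(L^{0.18}).$$
By (6) and (8), the scenario satisfies (3) for $i^*$. This holds in every scenario, so the server stops by round $t$. ∎

## F AUXILIARY LEMMA

**Lemma 3.** *The function $f(z)=U(z)-2z$ satisfies $2-2\log2\le f\le1$ on $[0,\infty)$, and $f\le e-2$ on $[\log2,\infty)$. Moreover, $1\le U(z)-U(z-1)\le3$ for $z\ge0$, and $U$ is continuous on $[0,\infty)$ with slope at least $1$.*

**Proof.** Continuity follows from (5). On $[0,1]$, the function $f(z)=e^z-2z$ is convex, with $f(0)=1$, $f(1)=e-2$ and minimum $f(\log2)=2-2\log2$. For $z\ge1$, (5) becomes
$$f(z)=\int_{z-1}^zf(y)\,dy.$$

If $f\le\alpha$ on an interval $[z_1,z_1+1]$ with $z_1\ge0$, then $(f(z)-\alpha)_+\le\int_{z_1+1}^z(f(y)-\alpha)_+\,dy$ for $z\ge z_1+1$. By Grönwall's inequality, $f\le\alpha$ on $[z_1,\infty)$. Lower bounds propagate in the same way. Taking $z_1=0$ proves the first claim.

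Let $z_0\in(0,\log2)$ solve $f(z_0)=e-2$. Then $f\ge e-2$ on $[0,z_0]$ and $f\le e-2$ on $[z_0,1]$. On $(1,1+z_0)$,
$$f'(z)=f(z)-f(z-1)\le f(z)-(e-2).$$
Since $f(1)=e-2$, we get $f\le e-2$ there too. The bound thus holds on $[z_0,z_0+1]$, and so on $[z_0,\infty)$.

Finally, $U(z)-U(z-1)$ equals $e^z$ for $0\le z<1$ and $2+f(z)-f(z-1)$ for $z\ge1$. In both cases it lies in $[1,3]$. By (5), it is the right derivative of $U$. ∎
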